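# Generic Uniqueness of Sparse Currents in Magnetoencephalography (MEG) Holds in Every Homogeneous Head Except the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the head shapes for which sparsity generically removes the non-uniqueness of quasi-static MEG. Heads are bounded Lipschitz domains with connected boundary, and sparse currents are finite sums of dipoles. In every homogeneous head other than a ball, almost every sum of $m$ dipoles is the only sum of at most $m$ dipoles with its exterior magnetic field. The positions and all three components of the moments are determined by $6m+1$ generic sensors, while fewer than $6m$ do not suffice. The same holds, for almost all conductivities, in every layered geometry other than concentric spheres. We also prove that a dipole in a homogeneous head is silent if and only if its axis is an axis of revolution of the head. The restriction to almost every current is necessary: there are homogeneous heads, arbitrarily close to a ball, in which two different dipoles produce the same nonzero field.

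**AMS subject classification:** 35R30, 31B20, 35R35, 78A30, 92C55

**Key Words:** Magnetoencephalography, Inverse problems, Joint sparsity, Silent sources, Quadrature domains

## 1 Introduction

Magnetoencephalography (MEG) seeks to reconstruct the currents impressed by neurons from the magnetic field outside the head. Infinitely many currents produce the same field, so some prior knowledge is needed. Fornasier and Pitolli [9] assume that the current occupies a few small volumes, shared by its three components, and reconstruct it by promoting joint sparsity. They start from a general layered conductor and then pass to concentric spheres, where the volume currents drop out of the measurements. Their work leaves open whether sparsity really determines a vector current, and whether the answer depends on this simplification.

We study these questions for the most localized currents, the finite sums of dipoles. In a spherical head a radial dipole is *silent*, i.e., it has no exterior field [10, 16], so its moment cannot be recovered. The visible part of a general current in the sphere is described in [8]. Dipoles are known to be determined by electric data [7], and by electromagnetic boundary data at nonzero frequency [2, 3], but quasi-static MEG provides neither. For non-spherical heads, experiments [13] and simulations [1] find one weakly visible direction. Silent directions in an ellipsoid are discussed in [6], in a study of the leading term of the far field. We are not aware of a published characterization of the shapes that have silent directions, or of those in which sparsity restores uniqueness.

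Our main result is that the sphere is the only exception. In any homogeneous Lipschitz head with connected boundary that is not a ball, almost every sum of $m$ dipoles is the unique sparsest explanation of $6m+1$ generic measurements. The homogeneous head is a standard realistic model for MEG [12, 14]. For layered heads we prove the same for every non-spherical geometry and almost all conductivities. No genericity of the shape is assumed. These are identifiability results, and we make no claim that a particular algorithm finds the sparsest current.

The difficulty is that the exterior field of a general head need not continue analytically to the dipoles, so they cannot be read off from its singularities. We work instead with the lead fields inside the brain. A second sparse representation forces differential relations between them, and a count of Taylor coefficients excludes these relations unless the head has a "blind" radial direction. A blow-up at the boundary then produces the sphere. Differentiating a second representation is an idea from the theory of secant varieties [5], and the passage to finitely many sensors follows Sontag [17].

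Section 2 describes the model, and Section 3 states the main theorems. Section 4 develops the counting argument, which gives uniqueness in Section 5. The blind heads are studied in Section 6. In Section 7 we prove, for homogeneous heads, the converse of the classical fact that axial dipoles in a body of revolution are silent [10]. There we also construct silent families of dipoles in heads without such symmetry.

## 2 The MEG Model

**Notation.** A *body* is a bounded Lipschitz domain in $\mathbb R^3$ with connected boundary. Its exterior is connected. "Analytic" means real-analytic, and the $n$-*jet* of a function at a point is its Taylor polynomial of degree $n$. We use the Runge–Walsh theorem [4]: a function harmonic near a compact set with connected complement can be approximated there, with any finite number of derivatives, by harmonic polynomials.

A *head* consists of a body $\Omega$, a body $V\subset\Omega$ (the brain), and a bounded, measurable, symmetric, uniformly positive definite conductivity $\sigma$ on $\Omega$ that equals a scalar constant $\sigma_0$ on $V$. It is *layered* if there are bodies
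$$V=V_0\Subset V_1\Subset\dots\Subset V_K=\Omega$$
and $\sigma$ is a scalar constant $\sigma_k$ on $V_k\setminus V_{k-1}$. A layered head is *homogeneous* if $K=0$, and *spherical* if the $V_k$ are concentric balls.

An impressed current $J^i\in C_c^\infty(V;\mathbb R^3)$ generates the total current $J=J^i-\sigma\nabla u$, where $u\in H^1(\Omega)$ and $\int_\Omega J\cdot\nabla\psi=0$ for all $\psi\in H^1(\Omega)$. We extend $J$ by zero and normalize the permeability to one. The Biot–Savart field
$$B(z)=\frac1{4\pi}\int_\Omega\frac{J(x)\times(z-x)}{|z-x|^3}\,dx$$
belongs to $H^1(\mathbb R^3;\mathbb R^3)$ and satisfies $\operatorname{curl}B=J$, $\operatorname{div}B=0$.

For $A\in L_2(\Omega;\mathbb R^3)$ let $\Pi A=A+\nabla\varphi$, where $\varphi\in H^1(\Omega)$ is chosen so that
$$\int_\Omega\sigma\,\Pi A\cdot\nabla\psi=0\qquad\text{for all }\psi\in H^1(\Omega).\tag{2.1}$$
The two weak formulations give the reciprocity relation (compare [14])
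$$\int J\cdot A=\int J\cdot\Pi A=\int J^i\cdot\Pi A.\tag{2.2}$$
If $A$ is harmonic and divergence free in $V$, so is $\Pi A$. For $z\notin\overline\Omega$ and $\nu\in\mathbb R^3$ we obtain
$$\nu\cdot B(z)=\langle J^i,\Pi A_{z,\nu}\rangle,\qquad A_{z,\nu}(x)=\frac{(z-x)\times\nu}{4\pi|z-x|^3}.$$
This formula defines the exterior field of any compactly supported distribution $J^i$ in $V$, in particular of a *dipole* $q\delta_y$. The field of a dipole is harmonic in $y$ and in $z$, hence jointly analytic. By the mean value property, convolving $J^i$ with a small radial mollifier does not change the exterior field. A dipole therefore also represents a small ball carrying a uniform current.

We call $J^i$ *silent* if $B=0$ outside $\overline\Omega$. A *sensor* measures the normal component of $B$ at a point of $\Gamma$, a connected open piece of a closed convex analytic surface enclosing $\overline\Omega$. The space of *lead fields* is
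$$\mathcal E=\{\Pi(x\times\nabla w)|_V:\ w\text{ a harmonic polynomial}\}.$$

**Lemma 2.1.**

*(i) The fields in $\mathcal E$ are harmonic and divergence free, and $\mathcal E$ does not depend on the choice of origin.*

*(ii) At any $s$ distinct points of $V$, the joint $(n-1)$-jets of $\operatorname{curl}E$, $E\in\mathcal E$, fill a space of dimension $s(n^2+2n)$.*

*(iii) An impressed current is silent if and only if it annihilates $\mathcal E$, and if and only if all sensors in $\Gamma$ read zero.*

*Proof.* For harmonic $w$, the field $x\times\nabla w$ is harmonic and divergence free, with curl $-\nabla(w+x\cdot\nabla w)$. Hence $\operatorname{curl}\mathcal E$ consists of the gradients of all harmonic polynomials. Since $\Pi$ annihilates gradients, $\mathcal E$ is the image under $\Pi$ of all polynomial fields with such a curl. This proves (i).

Harmonic $n$-jets modulo constants form a space of dimension $n^2+2n$. By the Runge–Walsh theorem they can be prescribed independently at distinct points, which proves (ii).

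For (iii) we may mollify $J^i$. We have
$$z\cdot B(z)=-\frac1{4\pi}\int J(x)\cdot\Big(x\times\nabla_x\frac1{|z-x|}\Big)\,dx.$$
Expanding the kernel in harmonic polynomials and using (2.2), we see that $J^i$ annihilates $\mathcal E$ exactly when $z\cdot B(z)=0$ for large $|z|$. Outside a convex surface enclosing $\overline\Omega$, the field $B$ is the gradient of a decaying harmonic function. If its normal component vanishes on that surface, then $B$ vanishes outside it, and by analyticity outside $\overline\Omega$. Apply this to a large sphere, and to the analytic surface containing $\Gamma$. □

## 3 The MEG Inverse Problem With Sparsity Constraints

For $\theta=(y_i,q_i)_{i=1}^m\in\Theta:=(V\times\mathbb R^3)^m$ write $J_\theta=\sum_i q_i\delta_{y_i}$. The three components of this current have a common support, so it is jointly sparse. We say that $J_\theta$ is *determined* by certain data if no other current with at most $m$ dipoles in $V$ produces the same data.

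**Definition 3.1.** A head is *blind* if there is a nonzero pair $(a,b)\in\mathbb R\times\mathbb R^3$ such that the functions $(ay+b)\cdot E(y)$, $E\in\mathcal E$, span a finite-dimensional space.

In a spherical head centered at the origin, $\Pi(x\times\nabla w)=x\times\nabla w$. Thus spherical heads are blind, with $a=1$ and $b=0$.

**Theorem 3.2.** *Suppose that the head is not blind, and let $m\ge1$.*

*(i) For almost every $\theta\in\Theta$, the current $J_\theta$ is determined by its exterior field.*

*(ii) For almost every $\theta$ and almost every choice of $6m+1$ sensors, $J_\theta$ is determined by their readings, and the map from parameters to readings is bi-Lipschitz near $\theta$. The exceptional set of sensors may depend on $\theta$. With fewer than $6m$ sensors, almost no $J_\theta$ is determined.*

*(iii) For almost every grid of $n\ge2m$ nodes in $V$ and almost every choice of $6m$ sensors, any two different currents with at most $m$ dipoles on the grid have different readings.*

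*If the head is blind and $m$ is large enough, then any $m$ distinct points of $V$ carry a nonzero silent sum of dipoles. In particular, (i) fails.*

**Theorem 3.3.**

*(i) A homogeneous head is blind if and only if it is a ball.*

*(ii) Fix bodies $V_0\Subset\dots\Subset V_K$ that are not a family of concentric balls. The conductivities $(\sigma_0,\dots,\sigma_K)$ for which the layered head is blind form a null set.*

*(iii) Fix a brain $V$ that is not a ball, a body $\Omega\supset V$, and any conductivity on $\Omega\setminus V$, possibly anisotropic. The head is blind for at most countably many $\sigma_0$.*

**Remark.** Some conductivities must be excluded in Theorem 3.3(ii) and (iii), since $\sigma_0=\sigma_1$ can hide a non-spherical brain inside a ball. We do not know whether exceptions occur in (ii) when all the jumps of $\sigma$ are nonzero. The stability constant in Theorem 3.2(ii) depends on the head, the current and the sensors.

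## 4 Differential Relations Between Lead Fields

Call a subspace $\mathcal F\subset\mathcal E$ *cofinite* if it has finite codimension. For $y\in V$, let $\mathcal F_k(y)$ consist of the Taylor terms of degree $k$ at $y$ of the fields in $\mathcal F$ that are $O(|x-y|^k)$. We call its elements *leading terms*. They are harmonic and divergence free. The dimension of the space of $n$-jets of $\mathcal F$ at $y$ is, by Lemma 2.1(ii),
$$\sum_{k\le n}\dim\mathcal F_k(y)\ \ge\ n^2+2n-\operatorname{codim}\mathcal F.\tag{4.1}$$
Thus $\dim\mathcal F_k(y)$ is unbounded in $k$.

We shall use two further observations. First, suppose that all fields in $\mathcal F$ satisfy a linear differential equation with analytic coefficients near $y$. Comparing terms of lowest degree shows that the leading terms are annihilated by its principal part, frozen at $y$.

Second, $\mathcal R=\mathbb R[\zeta_1,\zeta_2,\zeta_3]/(|\zeta|^2)$ is a graded integral domain. Its part of degree $k$ has dimension $2k+1$ and is dual to the space $\mathcal H_k$ of homogeneous harmonic polynomials. The operator $Q(\partial)$ is the transpose of multiplication by $Q$. If $Q$ is homogeneous of degree $d$ and nonzero in $\mathcal R$, this multiplication is injective, so
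$$\dim\{f\in\mathcal H_k:Q(\partial)f=0\}\le2d.\tag{4.2}$$
Together, (4.1) and (4.2) give the following lemma.

**Lemma 4.1.** *Let $\mathcal F$ be cofinite and $y\in V$. There are no linearly independent vectors $r_1,r_2,r_3$ and homogeneous polynomials $Q_1,Q_2,Q_3$, nonzero in $\mathcal R$, such that $Q_l(\partial)(r_l\cdot P)=0$ for $l=1,2,3$ and all leading terms $P$ at $y$.*

The next lemma explains Definition 3.1: a field of silent directions must be radial or constant.

**Lemma 4.2.** *If the head is not blind and $\mathcal F$ is cofinite, then $\{E(y):E\in\mathcal F\}=\mathbb R^3$ for all $y$ in a dense open subset of $V$.*

*Proof.* Otherwise, by analyticity, evaluation has rank at most two everywhere. On a small ball where this rank is constant, there is an analytic unit field $q$ with $q\cdot E=0$ for all $E\in\mathcal F$. Applying the Laplacian gives
$$2\sum_{i,j}\partial_jq_i\,\partial_jE_i+\Delta q\cdot E=0.\tag{4.3}$$

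Fix $y$ in the ball and rotate the axes so that $q(y)=e_3$. A leading term $P\in\mathcal F_k(y)$ has $P_3=0$ and $\operatorname{div}P=0$. Hence $P=(\partial_2f,-\partial_1f,0)$ with $f$ homogeneous of degree $k+1$. Since $P$ is harmonic, $\Delta f$ depends only on $x_3$. Subtracting a multiple of $x_3^{k+1}$, we may take $f$ harmonic. By (4.3), $Q(\partial)f=0$, where
$$Q(\zeta)=\zeta_2\,\nabla q_1(y)\cdot\zeta-\zeta_1\,\nabla q_2(y)\cdot\zeta.$$
By (4.1) and (4.2), $Q$ is a multiple of $|\zeta|^2$. As $Q(e_3)=0$, it follows that $Q=0$. Also $\nabla q_3(y)=0$, because $|q|=1$. In invariant form, we have shown that throughout the ball
$$Dq=\lambda T,\qquad T=I-qq^T,\qquad\lambda=\tfrac12\operatorname{div}q.$$

Equality of mixed derivatives gives $g_kT_{ij}=g_jT_{ik}$ for $g=\nabla\lambda+\lambda^2q$. Since $T$ has rank two, $g=0$. If $\lambda\equiv0$, then $q$ is constant. Otherwise $D(y-q/\lambda)=0$ on a smaller ball, and there $q=\lambda(y-p)$ for a fixed point $p$. In both cases some nonzero $(a,b)$ satisfies $(ay+b)\cdot E=0$ on an open set, hence on $V$, for all $E\in\mathcal F$. So the head is blind. □

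We also need to exclude a pointwise reflection law.

**Lemma 4.3.** *Suppose that the head is not blind and $\mathcal F$ is cofinite. Let $U\subset V$ be a ball, $G:U\to V$ an analytic map with invertible derivative, and $A$ an analytic $3\times3$ matrix on $U$. If $E\circ G=AE$ for all $E\in\mathcal F$, then $G$ is the identity.*

*Proof.* Suppose not. By Lemma 4.2 we can shrink $U$ so that $G(y)\ne y$ and $A(y)$ is invertible on $U$. The $n$-jet of $E$ at $y$ determines its $n$-jet at $G(y)$. Lemma 2.1(ii), with $s=2$, therefore improves (4.1) to
$$\sum_{k\le n}\dim\mathcal F_k(y)\ \ge\ 2(n^2+2n)-\operatorname{codim}\mathcal F.\tag{4.4}$$

We claim that *if $\sum_{i,j}C_{ij}\partial_jP_i=0$ for all leading terms at $y\in U$, then $C$ is a scalar matrix.* Put $\ell=C\zeta$. If $C$ is not scalar, then $\zeta\times\ell\not\equiv0$. This vector is orthogonal to $\zeta$, so it is not $|\zeta|^2$ times a constant vector. Hence one of its components, say $Q=\zeta_1\ell_2-\zeta_2\ell_1$, is nonzero in $\mathcal R$. For a leading term with $P_3=0$, the assumed relation and $\operatorname{div}P=0$ give $Q(\partial)P_1=Q(\partial)P_2=0$. Thus $\dim\mathcal F_k(y)\le(2k+1)+8$. This contradicts (4.4) and proves the claim.

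Let $M=DG(y)$. If $P$ is a leading term at $y$, then $AP(M^{-1}\cdot)$ is a leading term at $G(y)$. Its harmonicity gives $Q(\partial)P=0$ with $Q=|M^{-T}\zeta|^2$. By Lemma 4.1, $Q$ is a multiple of $|\zeta|^2$. So $M$ is $\lambda(y)>0$ times an orthogonal matrix. Its vanishing divergence gives $\operatorname{tr}(M^{-1}A\,DP)=0$, so $M^{-1}A$ is scalar by the claim.

By Liouville's theorem the conformal map $G$ is a composition of similarities and inversions. Hence the Kelvin transform $\lambda^{1/2}E\circ G=\tilde AE$ is harmonic, where $\tilde A=\lambda^{1/2}A$. Every row $\alpha$ of $\tilde A$ then satisfies (4.3) in place of $q$, and the claim shows that $D\alpha=s(y)I$. A Jacobian of this form has constant $s$, by equality of mixed derivatives. Therefore $\tilde A=cy^T+A_0$ with a constant vector $c$ and a constant matrix $A_0$. The matrix $\tilde A\tilde A^T$ is scalar for all $y\in U$, and its quadratic part is $|y|^2cc^T$. So $c=0$.

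It follows that $DG=s(y)O$ with a constant orthogonal matrix $O$, and again $s$ is constant. Thus $G$ is a similarity and $A$ is a constant multiple of $O$. Taking curls, we find that $(\operatorname{curl}E)\circ G$ is a fixed multiple of $O\operatorname{curl}E$. On $\mathcal F$, the jets of the curl at $y$ then determine those at $G(y)$. This contradicts Lemma 2.1(ii) for large $n$. □

## 5 Uniqueness of the Sparsest Current

Let $F(\theta)$ be the functional $E\mapsto\sum_iq_i\cdot E(y_i)$ on $\mathcal E$. By Lemma 2.1(iii), it carries the same information as the exterior field of $J_\theta$. Let $\Theta^\circ$ be the open set where $dF$ is injective, i.e., where the $6m$ functionals
$$E\mapsto E_l(y_i),\qquad E\mapsto q_i\cdot\partial_lE(y_i)\tag{5.1}$$
are linearly independent.

**Lemma 5.1.** *If the head is not blind, then $\Theta^\circ$ has full measure for every $m$.*

*Proof.* By analyticity it suffices to find one point of $\Theta^\circ$. Suppose that $m-1$ dipoles have been chosen, and let $\mathcal F$ be the common kernel of their functionals (5.1). We need a pair $(y,q)$ whose six functionals are independent on $\mathcal F$.

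Suppose that there is none, and take $q=e_1,e_2,e_3$. Choose a ball on which the three corresponding ranks are constant and the conclusion of Lemma 4.2 holds. There we have nontrivial relations with analytic coefficients,
$$v_l\cdot\nabla E_l+a_l\cdot E=0,\qquad E\in\mathcal F,\quad l=1,2,3.$$
Since evaluation is onto, $v_l\ne0$. This contradicts Lemma 4.1. □

We recall that the common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds. Indeed, the zeros of a nonzero analytic function $f$ lie on the hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$, and one argues by induction on the dimension.

*Proof of Theorem 3.2.* (i) The set
$$\{(\theta,\theta')\in\Theta^\circ\times\Theta:\ F(\theta)=F(\theta'),\ J_\theta\ne J_{\theta'}\}$$
is a countable union of analytic manifolds. Zero moments are allowed in $\theta'$, so competitors with fewer dipoles are included. Suppose that its projection to $\Theta^\circ$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. We obtain an analytic map $g$ on an open product of balls, with
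$$F(g(\theta))=F(\theta),\qquad J_{g(\theta)}\ne J_\theta.\tag{5.2}$$
Since $dF(\theta)$ is injective, $dg$ is invertible. After shrinking, both $\theta=(y,q)$ and $g(\theta)=(y',q')$ are coordinate systems.

*Step 1: the positions $y'$ depend only on the positions $y$.* Let $\partial$ denote the derivative with respect to one coordinate of $q'$ in the second system, and put $v_i=\partial y_i$. Since $F$ is linear in $q'$, we have $\partial^2F=0$. This reads
$$\sum_iq_i\cdot(v_i\cdot\nabla)^2E(y_i)+(\text{terms of order at most one at }y_1,\dots,y_m)=0.$$
Suppose that $v_i\ne0$ at some point. Freeze all dipoles except the $i$th, and let $\mathcal F$ consist of the fields whose $2$-jets vanish at the frozen positions. Give $q_i$ three linearly independent values near its present value. For each of them, letting $y_i$ vary gives a differential equation on $\mathcal F$ with principal part $(v_i\cdot\nabla)^2(q_i\cdot E)$ and $v_i\ne0$. This contradicts Lemma 4.1.

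Hence $\partial y/\partial q'=0$, and the Jacobians of $g^{-1}$ and $g$ are block triangular. Thus $y'_j=G_j(y_1,\dots,y_m)$, and $G=(G_j)$ has invertible derivative. Differentiating (5.2) with respect to $q'$, and then fixing $q$, gives
$$E(G_j(y))=\sum_iA_{ji}(y)E(y_i),\qquad E\in\mathcal E.\tag{5.3}$$
Here the analytic $3m\times3m$ matrix $(A_{ji})=(\partial q/\partial q')^T$ is invertible.

*Step 2: for each $i$, some $G_j$ depends on $y_i$ alone.* Suppose that this fails for some $i$. Each kernel $\ker DG_j$ has dimension $3m-3$. At a generic point $y^0$, none of them equals $\{v:v_i=0\}$, so each contains a vector with $v_i\ne0$.

For each $j$, extend such a vector to an analytic field $v^{(j)}$ in $\ker DG_j$, and differentiate the $j$th identity (5.3) along it. The left side gives zero. Freeze the positions other than $y_i$, and define $\mathcal F$ as in Step 1. The leading terms at $y_i^0$ then satisfy
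$$A_{ji}(y^0)\,(v_i^{(j)}\cdot\nabla)P=0,\qquad j=1,\dots,m.$$
By invertibility, the rows of $A_{1i},\dots,A_{mi}$ span $\mathbb R^3$. This again contradicts Lemma 4.1.

*Step 3: the two currents coincide.* No $G_j$ is constant, so after relabeling we have $G_i=G_i(y_i)$ for all $i$. Freezing the other positions once more, (5.3) becomes $E\circ G_i=A_{ii}E$ on a cofinite subspace. Lemma 4.3 gives $y_i'=y_i$. The independence of (5.1) then gives $q_i'=q_i$, contrary to (5.2). This proves (i).

(ii) Fix $\theta\in\Theta^\circ$ for which (i) holds, and let $N=6m+1$. Consider the tuples $(\theta',z_1,\dots,z_N)\in\Theta\times\Gamma^N$ such that $J_{\theta'}\ne J_\theta$ but the $N$ readings agree. They form a countable union of analytic manifolds.

For fixed $\theta'$, the difference of the readings is a nonzero analytic function on $\Gamma$, by Lemma 2.1(iii). Its zero set has dimension at most one. By the rank theorem, each of our manifolds has dimension at most $6m+N<2N$. Their projections to $\Gamma^N$ are therefore null.

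By Lemma 2.1(iii), the $6m$ derivatives of the reading with respect to $\theta$ are linearly independent analytic functions on $\Gamma$. Their determinant at $6m$ points is nonzero almost everywhere. The inverse function theorem gives the bi-Lipschitz property.

With fewer than $6m$ sensors, the map from parameters to readings has constant rank less than $6m$ on an open set of full measure. Its fibers there have positive dimension, so almost no current is determined.

(iii) By Lemma 5.1, any $2m$ nodes of almost any grid give $6m$ independent functionals $E_l(y_i)$. As above, these remain independent on almost every set of $6m$ sensors. The difference of the two currents is supported on such a set of nodes.

Finally, suppose that the head is blind, with a space of dimension $d$ in Definition 3.1. Among $m\ge d+2$ distinct points, at least $d+1$ satisfy $ay_i+b\ne0$. The functionals $(ay_i+b)\cdot E(y_i)$ at these points are dependent, which gives a nonzero silent current. □

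## 6 The Shape of a Blind Head

We first treat two special conductors by probing the boundary with a nearby pole.

**Lemma 6.1.** *Let $D$ be a body with conductivity $1$. Assume either that $\Omega=D$, or that $\Omega\Supset D$ is a ball centered at the origin with conductivity $1/2$ on $\Omega\setminus D$. If the head with brain $D$ is blind, then $D$ is a ball. In the second case it is centered at the origin.*

*Proof.* Put $\tau=0$ in the first case and $\tau=1/2$ in the second. The field $x\times\nabla w$ is divergence free and tangent to spheres about the origin. So in both cases (2.1) becomes
$$\int_\Omega\sigma\nabla\varphi\cdot\nabla\psi=-(1-\tau)\int_D(x\times\nabla w)\cdot\nabla\psi.\tag{6.1}$$
In particular, $\|\nabla\varphi\|_{L_2(\Omega)}\le C\|\nabla w\|_{L_2(D)}$. The operator
$$R:\ \nabla w\longmapsto(ax+b)\cdot(x\times\nabla w+\nabla\varphi)\in L_2(D)$$
extends continuously to the $L_2(D)$-closure of the gradients of harmonic polynomials. For the pair $(a,b)$ of Definition 3.1, it has finite rank.

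Let $x_0\in\partial D$ be a point with a tangent plane and outer normal $n$, such that $x_0\ne0$ and $r:=ax_0+b\ne0$. Almost every boundary point has these properties. Set
$$W(\xi)=|\xi-n|^{-1},\qquad w_\varepsilon(x)=\varepsilon^{-1/2}W\big((x-x_0)/\varepsilon\big).$$
For small $\varepsilon$ the pole is at distance at least $\varepsilon/2$ from $D$. Hence $\nabla w_\varepsilon$ is bounded in $L_2(D)$ and tends weakly to zero. It lies in the domain of $R$ by the Runge–Walsh theorem. Therefore $R\nabla w_\varepsilon\to0$ in norm.

Let $\varphi_\varepsilon$ solve (6.1) for $w_\varepsilon$. The functions $\varepsilon^{1/2}\varphi_\varepsilon(x_0+\varepsilon\xi)$ have gradients bounded in $L_2$. The rescaled domains $(D-x_0)/\varepsilon$ converge locally to $H=\{\xi\cdot n<0\}$. Along a subsequence, the gradients converge weakly to a gradient $\nabla\Phi\in L_2$, on $H$ if $\tau=0$ and on $\mathbb R^3$ otherwise. In the limit,
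$$r\cdot(x_0\times\nabla W+\nabla\Phi)=0\quad\text{in }H,\tag{6.2}$$
and for all $\Psi\in C_c^\infty(\mathbb R^3)$,
$$\int_H\nabla\Phi\cdot\nabla\Psi+\tau\int_{\mathbb R^3\setminus H}\nabla\Phi\cdot\nabla\Psi=-(1-\tau)\int_{\partial H}\Psi\,(n\times x_0)\cdot\nabla W.$$

The last problem determines $\nabla\Phi$ uniquely, since gradients of test functions are dense among square integrable gradients. With $\kappa=(1-\tau)/(1+\tau)$, Green's formula shows that it is solved by
$$\Phi(\xi)=-\kappa\int_0^\infty(n\times x_0)\cdot\nabla W(\xi-tn)\,dt,\qquad\xi\in H,$$
extended evenly across $\partial H$. This function is harmonic in $H$, its gradient is $O(|\xi|^{-2})$, and $\partial_n\Phi=-\kappa(n\times x_0)\cdot\nabla W$ throughout $H$.

Applying $\partial_n$ to (6.2) gives $Q(\partial)W=0$, where
$$Q(\zeta)=(n\cdot\zeta)\big((r\times x_0)\cdot\zeta\big)-\kappa\,(r\cdot\zeta)\big((n\times x_0)\cdot\zeta\big).$$
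Since $Q(\partial)|\xi|^{-1}=(3Q(\xi)-|\xi|^2\operatorname{tr}Q)|\xi|^{-5}$, the form $Q$ is a multiple of $|\zeta|^2$. But $Q(x_0)=0$, so $Q=0$.

If $n\times x_0=0$, this gives $r\times x_0=0$, so $r$ is parallel to $n$. If $n\times x_0\ne0$, unique factorization shows that $r$ is parallel to $n$, and then $Q=0$ forces $\kappa=1$. Thus $ax+b$ is normal to $\partial D$ almost everywhere. When $\tau=1/2$, so is $x$.

The function $a|x|^2/2+b\cdot x$ is therefore constant on the connected Lipschitz surface $\partial D$. Since $D$ is bounded, it is a ball. When $\tau=1/2$, the function $|x|$ is also constant on $\partial D$. □

*Proof of Theorem 3.3.* Part (i) follows from the first case of Lemma 6.1.

For (ii), we first find one conductivity $\sigma^*$ for which the head is not blind. If $V_K$ is not a ball, take $\sigma^*\equiv1$. Otherwise some $V_k$ is not a ball concentric with $V_K$. Then take $\sigma^*=1$ on $V_k$ and $\sigma^*=1/2$ elsewhere. The lead fields are analytic in the whole region where $\sigma^*=1$, so blindness in $V_0$ would extend to that region. Lemma 6.1 excludes this.

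By Lemma 5.1, for each $m$ there are distinct points $y_1,\dots,y_m\in V_0$ and harmonic polynomials $w_1,\dots,w_{3m}$ such that
$$d_m(\sigma)=\det\big(\Pi(x\times\nabla w_j)_l(y_i)\big)_{(i,l),\,j}$$
is nonzero at $\sigma^*$. The problem (2.1) is coercive and linear in the conductivity. Hence $d_m$ is analytic on $(0,\infty)^{K+1}$, and its zero set is null. By the last assertion of Theorem 3.2, each blind conductivity is a zero of some $d_m$. This proves (ii).

For (iii), fix $A=x\times\nabla w$, and let $E^0=A+\nabla\varphi^0$ be the lead field of the homogeneous head $V$. Extend $\varphi^0$ to $H^1(\Omega)$. The field $\Pi A$ minimizes $\int_\Omega\sigma E\cdot E$ among the fields $E=A+\nabla\varphi$, and $E^0$ is orthogonal to gradients on $V$. Hence
$$\int_V|\Pi A-E^0|^2=\int_V|\Pi A|^2-\int_V|E^0|^2\le C/\sigma_0.$$
So $\Pi A\to E^0$ locally uniformly in $V$ as $\sigma_0\to\infty$. By (i) and Lemma 5.1, we can choose each $d_m$ to have a nonzero limit. It is then a nonzero analytic function of $\sigma_0$ and has at most countably many zeros. □

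## 7 Silent Dipoles in a Homogeneous Head

In this section $V=\Omega$ and $\sigma=1$. For a single dipole we can decide exactly when it is silent.

**Theorem 7.1.** *In a homogeneous head $\Omega$, a dipole $q\delta_y$ with $q\ne0$ is silent if and only if $\Omega$ is invariant under all rotations about the line $y+\mathbb Rq$.*

*Proof.* Take $y=0$. Replace the dipole by $J^i=fq$, where $f$ is a radial mollifier supported in a small closed ball $\beta\subset\Omega$ about the origin.

Suppose that $J^i$ is silent. Then $B\in H_0^1(\Omega;\mathbb R^3)$, and $-\Delta B=\operatorname{curl}J=\nabla f\times q$ in $\Omega$. The right side is orthogonal to both $q$ and $x$. Since $\operatorname{div}B=0$, the functions $q\cdot B$ and $x\cdot B$ are harmonic in $\Omega$. They have zero boundary values, so they vanish.

For the rotation field $X=q\times x$ we get $B\times X=q(x\cdot B)-x(q\cdot B)=0$. Therefore
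$$(X\cdot\nabla)B-(B\cdot\nabla)X=\operatorname{curl}(B\times X)=0\quad\text{in }\mathbb R^3.$$
Thus $B$, and with it $J$, is invariant under rotations about $\mathbb Rq$.

On the connected set $\Omega\setminus\beta$, the field $J=-\nabla u$ is harmonic. If it vanished there, $u$ would be constant outside $\beta$, and we would have $\int J=q$. This is impossible, because $J$ is orthogonal to gradients. Hence $\overline\Omega=\beta\cup\operatorname{supp}J$. This set is invariant, and so is its interior $\Omega$.

The converse is classical [10]. A body of revolution is symmetric in every plane containing its axis, and so is $J$. On such a plane $B$ is normal to the plane. Hence $z\cdot B(z)=0$, and the proof of Lemma 2.1(iii) shows that the dipole is silent. □

A body with two different axes of revolution is a ball. In every other homogeneous head, therefore, all three components of a dipole are visible at every point off at most one line. In particular, no dipole in a triaxial ellipsoid has an identically vanishing exterior field; compare [6].

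For several dipoles, symmetry is no longer necessary. The construction uses *quadrature domains*, whose relation to the obstacle problem is classical [11].

**Theorem 7.2.** *Let $D$ be a body with analytic boundary. There are homogeneous heads $\Omega$, with $\partial\Omega$ arbitrarily close to $\partial D$ in Hausdorff distance, that contain distinct points $y_1,\dots,y_m$ with weights $c_i>0$ such that $\sum_ic_iq\,\delta_{y_i}$ is silent for every $q\in\mathbb R^3$.*

*If $D$ is a ball, one can take $m=2$ and $c_1=c_2$. Then $q\delta_{y_1}$ and $-q\delta_{y_2}$ have the same exterior field, which is nonzero whenever $q\times(y_1-y_2)\ne0$.*

*Proof.* It suffices to construct $\Omega$ with
$$\int_\Omega h=\sum_ic_ih(y_i)\qquad\text{for all harmonic }h\in L_2(\Omega).\tag{7.1}$$
Indeed, testing (2.1) with linear functions gives $\int_\Omega E=0$. So (7.1) implies $\sum_ic_iE(y_i)=0$ for all $E\in\mathcal E$.

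By the Cauchy–Kovalevskaya theorem there is a function $v_0$ near $\partial D$ with $\Delta v_0=1$ and $v_0=|\nabla v_0|=0$ on $\partial D$. It satisfies $v_0=d^2/2+O(d^3)$, where $d$ is the distance to $\partial D$. Choose a smooth, concave, nondecreasing function $\eta$ with $\eta(t)=t$ near zero and $\eta$ constant beyond a small threshold. Let $v=\eta(v_0)$ in an inner collar of $\partial D$. Extend $v$ by a constant to the rest of $D$, and by zero outside. Then $v>0$ in $D$ and
$$\Delta v=\chi_D-\mu,\qquad0\le\mu\in C_c^\infty(D),$$
because $\mu=1-\eta'(v_0)-\eta''(v_0)|\nabla v_0|^2$ in the collar.

Approximate $\mu$ uniformly by finite sums $\mu_j$ of nonnegative radial bumps, each supported in a ball inside a fixed compact set $L\subset D$. Riemann sums of mollifications of $\mu$ have this form. If $D$ is a ball, $\mu$ is radial, and we take $\mu_j=\frac12(\mu(\cdot-t_j)+\mu(\cdot+t_j))$ with $0\ne t_j\to0$.

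In a large ball $U\Supset D$, let $v_j$ minimize
$$\int_U\tfrac12|\nabla f|^2+(1-\mu_j)f\qquad\text{over }0\le f\in H_0^1(U).$$
We use the standard facts about this obstacle problem [15]: the minimizer depends continuously in $H^1$ on $\mu_j\in L_2$, lies in $W^{2,p}(U)$ for all finite $p$, and satisfies $\Delta v_j=(1-\mu_j)\chi_{\Omega_j}$, where $\Omega_j=\{v_j>0\}$. The minimizer for $\mu$ is $v$. Since the Laplacians are uniformly bounded, $v_j\to v$ in $C^1$. Hence $\Omega_j$ eventually contains each compact subset of $D$.

Suppose that $x\in\Omega_j$ has distance at least $\rho$ from $D$. Apply the maximum principle to $v_j-|\cdot-x|^2/6$ on $\Omega_j\cap B_\rho(x)$, where $B_\rho(x)$ is the ball of radius $\rho$ about $x$. It gives $v_j\ge\rho^2/6$ at a point outside $D$, which is impossible for large $j$. Thus $\partial\Omega_j\to\partial D$.

To see that $\Omega_j$ is a body, we use the directional monotonicity argument of [15, Chapter 4]. Fix a small $\rho$. For $x_0\in\partial D$ and any unit vector $e$ within $60^\circ$ of the inner normal, the expansion of $v_0$ gives $2\rho\,\partial_ev-v\ge0$ in $B_\rho(x_0)$. This ball misses $L$. For large $j$, uniformly in $x_0$ and $e$,
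$$h_j:=2\rho\,\partial_ev_j-v_j>-\rho^2/24\quad\text{in }B_\rho(x_0).$$
Suppose that $h_j(x)<0$ for some $x\in B_{\rho/2}(x_0)$. Then $x\in\Omega_j$. The function $h_j+|\cdot-x|^2/6$ is harmonic in $\Omega_j\cap B_{\rho/2}(x)$, nonnegative on its boundary, and negative at $x$, a contradiction.

So $v_j$ is nondecreasing in a cone of directions near each $x_0$. Consequently $\partial\Omega_j$ is locally a Lipschitz graph and meets each short normal segment of $\partial D$ exactly once. Hence $\Omega_j$ is a body.

Now $v_j\in H_0^2(\Omega_j)$, so $\int_{\Omega_j}h\,\Delta v_j=0$ for every harmonic $h\in L_2(\Omega_j)$. This says that $\int_{\Omega_j}h=\int h\mu_j$, and the mean value property gives (7.1).

Finally, let $m=2$ and suppose that $q\delta_{y_1}$ is silent, with $q\ne0$. By Theorem 7.1, $\Omega$ is invariant under rotations about $y_1+\mathbb Rq$. The nodes in (7.1) are determined by $\Omega$, since harmonic polynomials interpolate arbitrary values at finitely many points. The rotations therefore preserve $\{y_1,y_2\}$, and $y_2$ lies on the axis. □

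If $D$ is not a body of revolution, neither are the heads sufficiently close to it. In the heads given by Theorem 7.2, every single dipole is then visible, although a finite family of parallel dipoles is silent. The two-point example shows that "almost every" in Theorem 3.2(i) cannot be replaced by "every", even for one dipole with a nonzero field.
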